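# Trading parameters for time in learning MSO-definable hypotheses on strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of fitting a formula of monadic second-order logic to labeled $k$-tuples of positions in an indexed string, where the labels may be noisy. For $k\ge2$, the exponent of the known learning time grows with the number $\ell$ of parameters of the formula. We determine how far this exponent drops if the learner may use $\ell'\ge\ell$ parameters but must match the minimum training error of the original formula. Under the Strongish Planted Clique Hypothesis, the optimal exponent for every fixed $k\ge2$ is
$$\Theta\bigl(1+(\ell^k/\ell')^{1/(k-1)}\bigr).$$
The upper bound is unconditional, and the lower bound already holds for quantifier-free formulas over a one-letter alphabet. Thus an exponent independent of $\ell$ costs $\Theta(\ell^k)$ parameters. In contrast, $O(k\ell)$ parameters and near-linear time suffice if the error may exceed the minimum by a fixed factor $1+\varepsilon$.

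## 1 Introduction

We work in the logical framework for classification of Grohe and Turán (2004) and Grohe and Ritzert (2017). The data form a background structure, here a string $B$ of length $n$. A formula $\varphi(x_1,\dots,x_k;y_1,\dots,y_\ell)$ of monadic second-order logic (MSO) and a tuple $\bar v$ of $\ell$ positions, the *parameters*, define a *hypothesis*. It assigns $1$ to a $k$-tuple $\bar u$ of positions if $B\models\varphi(\bar u;\bar v)$, and $0$ otherwise. A learner receives $t$ labeled $k$-tuples and looks for a hypothesis that fits them.

Grohe, Löding and Ritzert (2017), cited below as GLR, showed that the learning time can be made independent of $n$ by first indexing $B$ in linear time. They find consistent parameters in time $O(t)$ for $k=1$, and they state a bound of $O((kt)^\ell)$ for higher arity. They also remark that their algorithms can be adapted to minimize the training error when no consistent hypothesis exists.

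Their model offers a way to attack the exponent $\ell$. A *$(q',\ell')$-formula learner* may replace $\varphi$ by any formula of quantifier rank $q'$ with $\ell'$ parameters. GLR prove that no choice of $q'$ and $\ell'$ compensates for a missing index. We ask what this freedom is worth when the index is present. Since the parameters are the part of the data that a reader of the hypothesis has to inspect, we want to use as few as possible.

### 1.1 Our Results

For $k\ge2$ and $\ell'\ge\ell\ge1$, put
$$\xi=\xi(k,\ell,\ell')=\Bigl(\frac{\ell^k}{\ell'}\Bigr)^{1/(k-1)}.$$
With $\ell'$ parameters, the minimum training error of any MSO formula can be matched in learning time $O(t^{1+400k\xi})$ (Theorem 4.1). The indexing time is linear, and the quantifier rank does not increase. Conversely, under the Strongish Planted Clique Hypothesis (SPCH), the exponent must be $\Omega(\xi/k)$, whatever quantifier rank is allowed (Theorem 3.1). For fixed $k$, this determines the exponent up to a constant factor for all $\ell$ and $\ell'$.

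| Number $\ell'$ of parameters | Optimal exponent of $t$ |
|---|---|
| $O(\ell)$ | $\Theta(\ell)$ |
| $\ell^a$ with $1\le a\le k$ | $\Theta(\ell^{(k-a)/(k-1)})$ |
| $\omega(\ell^k)$ | $1+o(1)$ |

For binary formulas and $\ell\le\ell'\le\ell^2$, the exponent times the number of parameters is $\Theta(\ell^2)$. The same trade-off governs the exponent of $1/\varepsilon$ in agnostic PAC learning (Corollary 4.7).

The need for $\ell^k$ parameters comes from insisting on the exact minimum when there are many errors. With $10k\ell$ parameters, we get within a factor $1+\varepsilon$ of the minimum in time $O(t\log t)$, for every fixed $\varepsilon>0$. The same time suffices for the exact minimum if that minimum is bounded (Theorem 4.2). Under SPCH, the number $10k\ell$ is optimal up to a constant factor (Theorem 3.5).

### 1.2 Related Work

Grienenberger and Ritzert (2019) extend indexed learning of unary formulas to trees and ask about higher arities. Van Bergerem, Grohe and Runde (2025) study higher arities on graphs of bounded clique-width. They give a consistent learner whose exponent depends on the formula, a corresponding hardness result, and an agnostic PAC learner for which the sample size counts as a constant. Benedikt and Mansutti (2026) obtain polynomial-time error minimization for each fixed formula over many infinite structures. Learners with additional parameters are used by van Bergerem, Grohe and Ritzert (2022) for first-order logic on graphs. A related geometric problem, separating two planar point sets without errors by few axis-parallel lines, is fixed-parameter tractable (Kratsch et al., 2021). We know of no earlier trade-off between parameters and time for minimizing the training error in this framework.

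Our lower bounds start from the hardness of finding small dense subgraphs, due to Manurangsi, Rubinstein and Schramm (2021). They use a pumping argument like that of GLR (Lemma 3.2). Our algorithms adapt three known techniques: dynamic programming over hierarchical partitions (Muthukrishnan et al., 1999; Kobourov et al., 2023), its restriction to canonical intervals (Donoho, 1997), and iterative reweighting (Clarkson, 1995; Brönnimann and Goodrich, 1995). Muthukrishnan et al. also apply reweighting to grid partitions.

## 2 Preliminaries

A string $B$ is a structure with positions $1,\dots,n$, the order $<$, and one unary predicate per letter. We write $B[u]$ for the letter at position $u$. A *training set* $T$ is a list of $t$ examples $(\bar u,\lambda)\in\{1,\dots,n\}^k\times\{0,1\}$, with repetitions allowed. The *error* of a hypothesis is the number of examples it misclassifies. For a fixed formula $\varphi$, let $\mathrm{opt}$ be the least error over all choices of its parameters.

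A $(q',\ell')$-formula learner returns an MSO formula of quantifier rank at most $q'$ with at most $\ell'$ parameters. It is a *minimum-error learner* for $\varphi$ if its error is always at most $\mathrm{opt}$. It is *consistent* if this holds whenever $\mathrm{opt}=0$. The *indexing time* is spent on $B$ before $T$ is known. The *learning time* is spent afterwards and includes reading $T$. We use the uniform cost model. Factors hidden in running times may depend on the alphabet, $\varphi$, $q'$ and $\ell'$.

Our algorithms are deterministic and reach $B$ and the index by following pointers. Our lower bounds allow arbitrary access, as well as randomized learners with success probability $2/3$.

**Example 2.1.** Let $k=2$, and let $\varphi$ be a Boolean combination of atoms $x_i\le y_j$. The parameters cut the square of instances into a grid, and the hypothesis is constant on each cell. Every horizontal line crosses all columns, so the columns cannot be optimized separately. If each column gets its own $\ell$ horizontal lines, they can, and dynamic programming finds the best partition. The price is $\ell+\ell(\ell+1)$ parameters. Theorem 3.1 shows that a quadratic price is unavoidable.

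Fix a quantifier rank $q$. Let $h$ map each string to its class under equivalence for MSO sentences of rank at most $q$. These classes form a finite monoid, and $h$ is a morphism. The *link* between positions $u$ and $u'$ is
$$\operatorname{lk}(u,u')=\begin{cases}\bigl(B[u],\,h(B[u+1]\cdots B[u'-1]),\,B[u']\bigr)&\text{if }u<u',\\ B[u]&\text{if }u=u',\\ \bot&\text{if }u>u'.\end{cases}$$
There are finitely many possible links. We use the following standard facts.

**Lemma 2.2.**

1. *There is an operation $\circ$ with $\operatorname{lk}(u,u'')=\operatorname{lk}(u,u')\circ\operatorname{lk}(u',u'')$ whenever $u\le u'\le u''$.*
2. *That $\operatorname{lk}(x,x')$ has a given value is expressible with quantifier rank $q$.*
3. *Two tuples of positions satisfy the same formulas of rank at most $q$ if, after appending $1$ and $n$ to both, corresponding pairs of entries have the same links.*
4. *After indexing time $O(n)$, every link can be computed in constant time.*

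The first item holds because $h$ is a morphism, and the second follows by relativizing quantifiers. The third is the composition theorem for ordered sums (Shelah, 1975). The fourth is the evaluation of infixes in a factorization tree of bounded height (Simon, 1990; Bojańczyk, 2009), which is the index used by GLR.

Our lower bounds use the following assumption.

**Strongish Planted Clique Hypothesis.** *There are $\delta\in(0,1/2)$ and $\gamma>0$ such that no randomized algorithm with running time $O(\nu^{\gamma\log\nu})$ distinguishes the random graph $\mathcal G(\nu,1/2)$ from the same graph with a planted clique on $\lceil\nu^\delta\rceil$ random vertices, with success probability $2/3$ in both cases.*

Manurangsi et al. (2021) formalize this $\nu^{\Omega(\log\nu)}$ bound by excluding time $\nu^{o(\log\nu)}$. We use the form with a constant $\gamma$ because we allow a separate learner for each formula. To our knowledge, the hypothesis is unaffected by the recent refutation of the Exponential Time Hypothesis (reported in Laekhanukit, 2026).

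The *randomized product* of a graph $G_0$ has $N$ vertices, each a set obtained by drawing $s$ vertices of $G_0$ independently and uniformly. Two of them are adjacent if their union is a clique of $G_0$.

**Theorem 2.3** (Manurangsi et al., 2021, Lemmas 4 and 5). *Let $G_0$ have $\nu$ vertices. Let $\delta\in(0,1)$, $s\ge K\ge20$, $Ks\le\nu^{0.99\delta}$ and $N=\lceil10K\nu^{(1-\delta)s}\rceil$, and let $G$ be the randomized product.*

1. *If $G_0$ has a clique of size $\lceil\nu^\delta\rceil$, then $G$ has a $K$-clique with probability at least $0.9$.*
2. *If $G_0\sim\mathcal G(\nu,1/2)$, then with probability at least $0.9$, every set $W$ of at most $K$ vertices of $G$ spans at most $\frac{10^7\log\nu}{s\delta^2}|W|$ edges.*

## 3 Non-Learnability with Few Parameters

The hard formula tests whether an odd number of the instance variables sit on a parameter:
$$\varphi_{k,\ell}(\bar x;\bar y)=\bigoplus_{i=1}^k\ \bigvee_{j=1}^\ell x_i=y_j.$$

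**Theorem 3.1.** *Assume SPCH. There is a constant $\beta>0$ such that the following holds for all $k\ge2$, $\ell'\ge\ell\ge1$, $q'\ge0$ and $c\ge1$. If $\varphi_{k,\ell}$ has a minimum-error $(q',\ell')$-formula learner over the alphabet $\{a\}$ whose indexing and learning time together are $O((n+t)^c)$, then*
$$c\ge\frac{\beta}{k}\Bigl(\frac{\ell^k}{\ell'}\Bigr)^{1/(k-1)}.$$

The difficulty is that the learner may spend its additional parameters and quantifiers on correcting individual examples. We construct a training set on which all such gains cancel unless the parameters describe a dense subgraph.

Take links with respect to rank $q'$, and choose $L\ge2$ such that $h(a^L)$ is idempotent.

**Lemma 3.2.** *Let $B=a^n$, and let $H$ be a hypothesis of rank at most $q'$. Let $\bar u$ and $\bar u'$ be tuples of multiples of $2L$ with the same order type. Suppose that, for each $i$, the positions $1$ and $n$ and all parameters of $H$ have distance more than $L$ from the interval between $u_i$ and $u_i'$. Then $H(\bar u)=H(\bar u')$.*

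*Proof.* We have $h(a^{i+L})=h(a^i)$ for $i\ge L$. So the link between two positions at distance more than $L$ depends only on their order and on their distance modulo $L$. Hence corresponding pairs of entries of $\bar u$ and $\bar u'$ have the same links.

If $w$ is a parameter, $1$ or $n$, then $u_i$ and $u_i'$ lie on the same side of $w$. Their distances from $w$ exceed $L$ and are congruent modulo $L$, so these links agree too. Lemma 2.2(3) applies. ∎

Let $G$ be a graph on $\{1,\dots,N\}$, and put $B=a^{8LN}$. The *window* of a vertex $w$ consists of the positions $8L(w-1)+1,\dots,8Lw$. It contains the three positions
$$w^{(b)}=8L(w-1)+2L(b+1),\qquad b\in\{0,1,2\}.$$
They have distance more than $L$ from $1$, from $n$, and from all other windows. A hypothesis *touches* $w$ if it has a parameter in the window of $w$. Thus $\ell'$ parameters touch at most $\ell'$ vertices.

For every $k$-clique $w_1<\dots<w_k$ of $G$, the training set $T_G$ contains the $2^k$ examples
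$$\bigl((w_1^{(b_1)},\dots,w_k^{(b_k)}),\ b_1\oplus\dots\oplus b_k\bigr),\qquad \bar b\in\{0,1\}^k.$$
Let $\kappa(W)$ be the number of $k$-cliques inside a vertex set $W$, and let $\kappa(G)$ be their total number.

**Lemma 3.3.** *Suppose $G$ has an $\ell$-clique. If a hypothesis $H$ of rank at most $q'$ has error at most $\mathrm{opt}$ on $T_G$, then the set $W$ of vertices it touches satisfies $\kappa(W)\ge\binom\ell k$.*

*Proof.* Let $C$ be an $\ell$-clique, and give $\varphi_{k,\ell}$ the parameters $w^{(1)}$ for $w\in C$. On the examples of a $k$-clique, this hypothesis outputs the parity of those $b_i$ with $w_i\in C$. It is right on all of them if the $k$-clique lies in $C$, and on exactly half otherwise. Hence
$$\mathrm{opt}\le2^{k-1}\Bigl(\kappa(G)-\binom\ell k\Bigr).$$

Now take a $k$-clique with a vertex $w_i\notin W$, and pair those of its examples that differ only in $b_i$. The examples in a pair have different labels, but $H$ gives them the same value by Lemma 3.2. So $H$ makes $2^{k-1}$ errors on this clique, and at least $2^{k-1}(\kappa(G)-\kappa(W))$ errors in total. Comparing the two bounds proves the lemma. ∎

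Call a graph *$(K,d)$-sparse* if every subgraph on at most $K$ vertices has average degree at most $d$. The next lemma puts Theorem 2.3 into the form we need.

**Lemma 3.4.** *Assume SPCH. There is $\alpha>0$ such that the following holds for all fixed $K\ge1$, $d>0$ and $c\ge2$. If a randomized $O(N^c)$-time algorithm distinguishes $N$-vertex graphs with a $K$-clique from $(K,d)$-sparse graphs with success probability $2/3$, then $c\ge\alpha d$.*

*Proof.* Increasing $K$ only strengthens both promises, so assume $K\ge20$. By repetition, assume the algorithm errs with probability at most $0.1$.

Given a planted clique instance on $\nu$ vertices, form its randomized product with $s=\lceil2\cdot10^7\log\nu/(d\delta^2)\rceil$ and run the algorithm on it. For large $\nu$, Theorem 2.3 applies, so the answer is correct with probability at least $0.8$. Moreover, $N\le\nu^s\le\nu^{A\log\nu/d}$ with $A=3\cdot10^7/\delta^2$. The total time is $O(N^{2c})$, which is $O(\nu^{(2Ac/d)\log\nu})$. SPCH gives $2Ac/d>\gamma$, and we put $\alpha=\gamma/(2A)$. ∎

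*Proof of Theorem 3.1.* Put $\beta=\min\{1/2,\alpha/18\}$. The claim is trivial for $\xi<2k$. Since $\xi\le\ell$, we may therefore assume $\ell\ge2k$. Let $d=\xi/9$.

Consider a set $W$ of at most $\ell'$ vertices in an $(\ell',d)$-sparse graph. We can delete its vertices one at a time so that each has at most $d$ remaining neighbors in $W$. Charging each $k$-clique to its first deleted vertex gives
$$\kappa(W)\le\frac{\ell'd^{k-1}}{(k-1)!}=\frac{\ell^k}{9^{k-1}(k-1)!}<\frac{(\ell/2)^k}{k!}\le\binom\ell k.$$
Here we used $k2^k<9^{k-1}$ and $\ell\ge2k$.

Given $G$, run the learner on $B$ and $T_G$, and accept if the touched set $W$ satisfies $\kappa(W)\ge\binom\ell k$. This never accepts an $(\ell',d)$-sparse graph. By Lemma 3.3, it accepts a graph with an $\ell'$-clique with probability at least $2/3$. Since $n=O(N)$ and $t=O(N^k)$, it takes time $O(N^{kc})$. Lemma 3.4 yields $kc\ge\alpha\xi/9$. ∎

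### 3.1 Consistent Learning

When the labels contain no noise, Theorem 4.2 will need only $10k\ell$ parameters. We show that the factor of order $k$ is necessary. Let
$$\psi_{k,\ell}(\bar x;\bar y)=\bigvee_{i\le k/2}\ \bigvee_{j\le\ell}x_{2i-1}<y_j<x_{2i}.$$

**Theorem 3.5.** *Assume SPCH. Let $k\ge8$, $\ell\le\ell'\le\lfloor k/4\rfloor\ell/2$ and $c\ge1$. If $\psi_{k,\ell}$ has a consistent $(q',\ell')$-formula learner over $\{a\}$ with total time $O((n+t)^c)$, then $c\ge\beta\ell/k^2$.*

The proof reads the parameters as short lists of candidate vertices, in the spirit of the list satisfiability of Guruswami, Ren and Sandeep (2024).

*Proof.* We may assume $\ell\ge4$. Put $r=\lfloor k/4\rfloor$, $K=\ell'+10\ell^2$ and $d=\ell/(2k)$. Given $G$, distribute its vertices randomly over classes $V_1,\dots,V_\ell$. Add $r$ isolated vertices to each class, and number the vertices class by class. If $G$ has a $K$-clique, then with probability at least $0.9$ there is a clique $C$ with one vertex in each class.

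We use the same string and windows as before. For a $k$-tuple $\bar u$ of positions of the form $w^{(b)}$, let
$$Y(\bar u)=\{w: u_{2i-1}<w^{(1)}<u_{2i}\text{ for some }i\}.$$
Include $(\bar u,0)$ in $T$ if $Y(\bar u)=\emptyset$. Include $(\bar u,1)$ if there are $i<j$ such that no edge joins $V_i\setminus Y(\bar u)$ to $V_j\setminus Y(\bar u)$. If $C$ exists, it meets $Y(\bar u)$ for every positive example. The parameters $w^{(1)}$ for $w\in C$ are then consistent with $T$.

Let $H$ be any consistent hypothesis of rank at most $q'$ with at most $\ell'$ parameters, and let $W$ be its touched set. At least $\ell/2$ classes contain fewer than $r$ vertices of $W$. We claim that for any two such classes, an edge joins $W\cap V_i$ to $W\cap V_j$.

Suppose not. The untouched vertices of each of the two classes form between $1$ and $r$ runs of consecutive vertices. For each run, from $w$ to $z$ say, put the pair $(w^{(0)},z^{(2)})$ into a tuple $\bar u$ and the pair $(w^{(0)},w^{(1)})$ into a tuple $\bar u'$. This uses at most $4r\le k$ entries. Pad both tuples by repeating the last pair and, if $k$ is odd, the last entry. Then $Y(\bar u)=(V_i\cup V_j)\setminus W$ and $Y(\bar u')=\emptyset$. So $\bar u$ is a positive example and $\bar u'$ is a negative one. But Lemma 3.2 gives $H(\bar u)=H(\bar u')$, a contradiction.

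Hence $W$ spans at least $\binom{\lceil\ell/2\rceil}{2}\ge\ell^2/16$ edges. If $G$ is $(K,d)$-sparse, any $\ell'$ vertices span at most $d\ell'/2\le\ell^2/32$ edges. We therefore run the learner up to its time bound and accept if it touches a set spanning at least $\ell^2/16$ edges. Two independent trials give a distinguisher with time $O(N^{kc})$. Lemma 3.4 yields $kc\ge\alpha\ell/(2k)$. ∎

## 4 Learning with Additional Parameters

Throughout this section, $\varphi$ is an MSO formula of rank $q$ and arity $k\ge2$ with $\ell\ge1$ parameters. The first theorem matches Theorem 3.1.

**Theorem 4.1.** *For every $\ell'\ge\ell$, there is a minimum-error $(q,\ell')$-formula learner for $\varphi$ with indexing time $O(n)$ and learning time $O(t^{1+400k\xi})$.*

For the middle range of $\ell'$, we derive it from a more precise statement.

**Theorem 4.2.** *For every $\ell'\ge10k\ell$, there is a $(q,\ell')$-formula learner with indexing time $O(n)$ that, given $T$ and $\varepsilon\ge0$, returns a hypothesis with error at most $(1+\varepsilon)\,\mathrm{opt}$. Its learning time is*
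$$O\bigl(\mu^{k(288\xi+2)}\,t\log t\bigr),\qquad\text{where }\mu=1+\min\{\mathrm{opt},1/\varepsilon\}\text{ and }1/0=\infty.$$

The idea is to group the cells of the grid in Example 2.1 into subgrids with about $\xi$ cells per side. Each subgrid gets its own parameters, which we find by exhaustive search. Dynamic programming then combines the subgrids. We first show that this geometric view applies to all MSO formulas.

### 4.1 Boxes and Rules

Let $P$ be the set of positions occurring in $T$, and let $m=|P|\le kt$. From now on, all intervals have their endpoints in $P$. A *gap* is a pair of consecutive elements of $P$. A set $S$ of gaps splits $P$ into $|S|+1$ intervals, its *blocks*.

A *box* is a product $Q=[a_1,z_1]\times\dots\times[a_k,z_k]$ of intervals, its *sides*. The *cells* of $S$ are the boxes whose sides are blocks of $S$. We write $T_Q$ for the examples in $Q$. If $Q$ is a product of only $j<k$ intervals, then $T_Q$ consists of the examples whose first $j$ coordinates lie in $Q$.

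The *profile* of a tuple $\bar u$ in a box $Q$ consists of the links
$$\operatorname{lk}(u_i,u_j),\quad\operatorname{lk}(a_i,u_i),\quad\operatorname{lk}(u_i,z_i)\qquad(1\le i,j\le k).$$
A *rule* maps profiles to $\{0,1\}$. Let $\operatorname{cost}(Q)$ be the least number of errors of a rule on $T_Q$. A best rule takes the majority label for each profile, so we can find it in time $O(1+|T_Q|)$.

Suppose we have a bounded number of boxes, each with a rule, such that every example lies in exactly one box. By Lemma 2.2(2), the statement "$\bar x$ lies in a box whose rule accepts it" defines a hypothesis of rank at most $q$. Its parameters are the endpoints of the sides, and its error is the sum of the errors of the rules.

For the analysis, fix optimal parameters $\bar v^*$ for $\varphi$, with hypothesis $H^*$. Let $S^*$ consist of the gaps $(p,p')$ with $p\le v_j^*<p'$ for some $j$. Then $|S^*|\le\ell$. A box is *clean* if none of its sides contains a gap of $S^*$.

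**Lemma 4.3.** *If $Q$ is clean, then $\operatorname{cost}(Q)$ is at most the number of errors of $H^*$ on $T_Q$.*

*Proof.* Let $w\in\{1,n,v_1^*,\dots,v_\ell^*\}$ and $\bar u\in Q$. For each $i$, we have $w\le a_i$ or $w\ge z_i$. Accordingly,
$$\operatorname{lk}(w,u_i)=\operatorname{lk}(w,a_i)\circ\operatorname{lk}(a_i,u_i)\quad\text{or}\quad\operatorname{lk}(u_i,w)=\operatorname{lk}(u_i,z_i)\circ\operatorname{lk}(z_i,w).$$
The links $\operatorname{lk}(w,a_i)$ and $\operatorname{lk}(z_i,w)$ do not depend on $\bar u$. So the profile determines all links among $\bar u,\bar v^*,1,n$. By Lemma 2.2(3), $H^*$ agrees on $Q$ with a rule. ∎

The next lemma lets us compete with an unknown grid.

**Lemma 4.4.** *Fix constants $r$ and $j\le k$. Let $\mathcal I$ be a set of intervals such that each $p\in P$ lies in at most $\Delta$ of them, and these can be listed in time $O(\Delta)$. Let $f:\mathcal I^j\to\mathbb N$ be zero when $T_Q$ is empty, and otherwise computable from $Q$ and $T_Q$ in time $O(\tau|T_Q|)$.*

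*Suppose $\mathcal P$ is a partition of $P$ into at most $r$ members of $\mathcal I$. Without knowing $\mathcal P$, we can find in time $O(t\Delta^j(\tau+\log t))$ a set $\mathcal Q\subseteq\mathcal I^j$ of size at most $r^j$ such that the sets $T_Q$, for $Q\in\mathcal Q$, partition $T$ and*
$$\sum_{Q\in\mathcal Q}f(Q)\le\sum_{Q\in\mathcal P^j}f(Q).$$

*Proof.* We define $F(Q)$ for $Q\in\mathcal I^i$ with $0\le i\le j$ and $T_Q\neq\emptyset$. For $i=j$, let $F(Q)=f(Q)$. For $i<j$, let $F(Q)$ be the minimum of $\sum_I F(Q\times I)$ over all families of at most $r$ intervals $I\in\mathcal I$ for which the sets $T_{Q\times I}$ are nonempty and partition $T_Q$.

The members of $\mathcal P$ that give nonempty sets always form such a family. By induction, the value of $F$ at the empty product is at most $\sum_{Q\in\mathcal P^j}f(Q)$. Following the minimizing choices yields $\mathcal Q$.

To evaluate $F(Q)$, sort $T_Q$ by coordinate $i+1$. There are at most $\Delta|T_Q|$ nonempty sets $T_{Q\times I}$, and each is a contiguous part of this list. We find them by listing and sorting all pairs of an example and an interval containing its coordinate. After the recursive calls, the minimum is a shortest path with at most $r$ edges, where each contiguous part is an edge. Apart from the recursion, this takes time $O(\Delta|T_Q|\log t)$. Each example belongs to at most $\Delta^i$ sets $T_Q$ at depth $i$, which gives the time bound. ∎

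### 4.2 Approximating the Minimum Error

We begin with a crude approximation. Put $\Gamma=(2k\ell)^k$.

**Lemma 4.5.** *In learning time $O(t\log t)$, we can find a hypothesis $H_0$ of rank at most $q$ with at most $4k\ell$ parameters and error at most $\Gamma\cdot\mathrm{opt}$.*

*Proof.* If $m=1$, the only box is clean and we use its best rule. Otherwise, give every gap weight $1$ and perform $R=\lceil6\ell\ln m\rceil$ rounds as follows.

Let $Z$ be the current total weight. Scan the gaps from left to right, keeping a running sum of weights. Whenever a gap takes the sum above $Z/(2k\ell)$, select it and reset the sum. The selected gaps define at most $2k\ell$ blocks, and the gaps inside each block weigh at most $Z/(2k\ell)$ in total. Compute the best rule for each of the at most $\Gamma$ cells. Choose a cell of maximum cost, and double the weight of every gap contained in at least one of its sides. A round takes time $O(t)$ and multiplies $Z$ by at most $1+1/(2\ell)$.

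Suppose no chosen cell is clean. Then some gap of $S^*$ is doubled at least $R/\ell$ times, so
$$2^{R/\ell}<m\exp\bigl(R/(2\ell)\bigr).$$
This contradicts $6(\ln2-1/2)>1$. Hence in some round a cell of maximum cost is clean. By Lemma 4.3, every cell in that round has cost at most $\mathrm{opt}$. We return the hypothesis of the round with the least total cost. ∎

*Proof of Theorem 4.2.* Compute $H_0$, and let $E$ be the list of examples it misclassifies. If $E$ is empty, return $H_0$. Otherwise we use $E$ to reduce the number of relevant gaps to $O(\mu)$.

The *load* of $p\in P$ is the number of its occurrences as a coordinate in $E$. The total load is $k|E|$. Put $\theta=\varepsilon|E|/(\Gamma\ell)$. Scan $P$, keeping a running sum of loads. Whenever a position takes the sum above $\theta$, select it and reset the sum. The *atoms* are the selected positions, as singletons, and the maximal intervals of unselected positions.

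Every atom with more than one position has load at most $\theta$. Each selection uses up an integer load greater than $\theta$. So there are at most $\min\{k|E|,k\Gamma\ell/\varepsilon\}$ selections, and the number of atoms is $g=O(\mu)$. Let $\mathcal I$ consist of the at most $g^2$ intervals formed by consecutive atoms.

In each box, we now allow either a rule or the hypothesis $H_0$. Let $f_0(Q)$ be the smaller of $\operatorname{cost}(Q)$ and the number of errors of $H_0$ on $T_Q$.

*Claim.* There is a partition $\mathcal P_0$ of $P$ into at most $2\ell+1$ members of $\mathcal I$ with
$$\sum_{Q\in\mathcal P_0^k}f_0(Q)\le(1+\varepsilon)\,\mathrm{opt}.$$

*Proof.* Call an atom *bad* if it contains a gap of $S^*$. There are at most $\ell$ bad atoms, each of load at most $\theta$. In $S^*$, replace every gap inside an atom by the at most two gaps bounding that atom. Let $\mathcal P_0$ consist of the resulting blocks. Each block is a bad atom or contains no gap of $S^*$.

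The clean cells contribute at most $\mathrm{opt}$ by Lemma 4.3. In every other cell, each example has a coordinate in a bad atom. So $H_0$ makes at most $\ell\theta\le\varepsilon\cdot\mathrm{opt}$ errors in these cells together. This proves the claim.

Put $c=\min\{2\ell+1,\lceil288\xi\rceil\}$ and $r=\lceil(2\ell+1)/c\rceil$. For $Q\in\mathcal I^k$, consider all ways of splitting each side into at most $c$ members of $\mathcal I$. Let $f(Q)$ be the least resulting sum of $f_0$ over the subboxes. There are at most $\tau=g^{k(c-1)}$ splittings, and each can be evaluated in time $O(|T_Q|)$.

Merging consecutive blocks of $\mathcal P_0$ in groups of at most $c$ gives a partition $\mathcal P$ into at most $r$ intervals. By the claim, $\sum_{Q\in\mathcal P^k}f(Q)\le(1+\varepsilon)\,\mathrm{opt}$. Lemma 4.4, with $j=k$ and $\Delta=g^2$, therefore yields a hypothesis with the required error in time $O(\mu^{k(c+1)}t\log t)$. This is within the stated bound because $c+1\le288\xi+2$.

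It remains to count the parameters. Each of the at most $r^k$ boxes needs at most $2kc$ endpoints for its splitting. Including those of $H_0$, we use at most
$$2kc\,r^k+4k\ell$$
parameters. If $c=2\ell+1$, then $r=1$ and this is at most $10k\ell\le\ell'$. Otherwise, $r\le6\ell/c$ and $c\ge288\xi$, so
$$2kc\,r^k\le\frac{2k6^k\ell^k}{c^{k-1}}\le\frac{2k6^k}{288^{k-1}}\,\ell'\le\frac{\ell'}2.$$
Since also $4k\ell\le\ell'/2$, the proof is complete. ∎

### 4.3 Matching the Minimum Error

For the smallest values of $\ell'$, we use exhaustive search, as GLR propose for their Theorem 5.5. We include a proof for the minimum-error version.

**Lemma 4.6.** *Optimal parameters for $\varphi$ can be found with indexing time $O(n)$ and learning time $O(t^{\ell+1})$.*

*Proof.* We use Theorem 5.1 of GLR: for each unary MSO formula, linear indexing allows consistent parameters to be found, if they exist, in time linear in the number of examples. We also store pointers to $1$ and $n$ in the index.

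Let $p<p'$ be consecutive in $P\cup\{1,n\}$. For each $j\le\ell$ and each sequence of $j+1$ link values, consider the unary formula with parameters $z,y_1,\dots,y_j,z'$ stating that $x\in\{z,z'\}$, that $z<y_1<\dots<y_j<z'$, and that consecutive parameters have the given links. Run its learner on the two positive examples $p,p'$, stopping at its constant time bound. If positions between $p$ and $p'$ realize these links, the learner returns such positions.

Together with $P\cup\{1,n\}$, the returned positions form a set of $O(t)$ candidates. The entries of $\bar v^*$ between $p$ and $p'$ can be replaced by candidates with the same consecutive links. By Lemma 2.2(1) and (3), this changes the value of no example. We try all $O(t^\ell)$ tuples of candidates, each in time $O(t)$. ∎

*Proof of Theorem 4.1.* If $\ell'<10k\ell$, then $\ell\le10k\xi$ and Lemma 4.6 suffices. If $\ell'\ge10k\ell$ and $\xi>1/32$, apply Theorem 4.2 with $\varepsilon=0$. Here $\mu\le t+1$ and $288\xi+2<352\xi$, which gives the stated time.

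It remains to treat $\xi\le1/32$. Put $D=\lfloor1/(32\xi)\rfloor$, so that $D\ge1/(64\xi)$, and put $b=\lceil m^{1/D}\rceil$. Number the elements of $P$ from $0$ to $m-1$. Let $\mathcal I$ consist of the intervals whose numbers form a range
$$[xb^i,yb^i)\quad\text{with integers }0\le i<D\text{ and }0\le x<y\le x+b.$$
Each element of $P$ lies in at most $\Delta=Db^2$ of them.

Every interval splits into at most $2D$ members of $\mathcal I$. To see this, suppose both ends of the remaining range are multiples of $b^i$, starting with $i=0$. If its length is at most $b^{i+1}$, it is empty or belongs to $\mathcal I$. Otherwise, removing at most one member of $\mathcal I$ at each end makes both ends multiples of $b^{i+1}$. The process stops by $i=D-1$. Splitting the blocks of $S^*$ in this way gives a partition $\mathcal P$ into at most $r=4D\ell$ members of $\mathcal I$.

We use these intervals for the first $k-1$ coordinates only. For $Q\in\mathcal I^{k-1}$ with $T_Q\neq\emptyset$, let $p_1<\dots<p_s$ be the last coordinates occurring in $T_Q$. Let $f(Q)$ be the minimum of $\sum_J\operatorname{cost}(Q\times J)$ over all partitions of these positions into at most $\ell+1$ intervals $J$ with endpoints among them. If $Q\in\mathcal P^{k-1}$, splitting the last coordinates according to $S^*$ gives clean boxes. Hence Lemma 4.3 implies
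$$\sum_{Q\in\mathcal P^{k-1}}f(Q)\le\mathrm{opt}.$$

After sorting, we can compute $f(Q)$ in linear time. Annotate each $p_i$ with an interval number in $\{1,\dots,\ell+1\}$, a rule, and two link values $\sigma_i,\rho_i$. These values are meant to be the links from the left end of the interval to $p_i$ and from $p_i$ to its right end. Require $\sigma_1=\operatorname{lk}(p_1,p_1)$ and $\rho_s=\operatorname{lk}(p_s,p_s)$. Between $p_i$ and $p_{i+1}$, allow two kinds of step.

- The interval continues. Its number and rule stay the same, $\sigma_{i+1}=\sigma_i\circ\operatorname{lk}(p_i,p_{i+1})$, and $\rho_i=\operatorname{lk}(p_i,p_{i+1})\circ\rho_{i+1}$.
- A new interval starts. The number increases by one, $\rho_i=\operatorname{lk}(p_i,p_i)$, and $\sigma_{i+1}=\operatorname{lk}(p_{i+1},p_{i+1})$.

Induction from the two ends of each interval shows that these conditions force the intended links. The annotation of $p_i$ therefore determines the errors on the examples with last coordinate $p_i$. There are constantly many annotations per position, so $f(Q)$ is the value of a shortest path in a layered graph of constant width.

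Now apply Lemma 4.4 with $j=k-1$ and $\tau=O(\log t)$. We obtain a hypothesis with error at most $\mathrm{opt}$ in time
$$O\bigl(t\,b^{2(k-1)}\log t\bigr)\subseteq O(t^{1+2k/D})\subseteq O(t^{1+128k\xi}).$$
Each selected $Q$ needs at most $2(k-1)+2(\ell+1)\le4k\ell$ parameters. Since $k4^k\le32^{k-1}$, their total number is at most
$$4k\ell\,(4D\ell)^{k-1}\le(32D)^{k-1}\ell^k\le\ell^k/\xi^{k-1}=\ell'.\qquad∎$$

### 4.4 PAC Learning

An *agnostic PAC learner* for $\varphi$ receives $\varepsilon\in(0,1)$ and draws labeled examples from an arbitrary distribution. With probability at least $2/3$, it must return a hypothesis whose expected error exceeds the least expected error of $\varphi$ by at most $\varepsilon$.

**Corollary 4.7.** *For every $\ell'\ge\ell$, there is an agnostic PAC $(q,\ell')$-formula learner for $\varphi$ with linear indexing time and learning time $O((1/\varepsilon)^{2+800k\xi})$. Under SPCH, every agnostic PAC $(q',\ell')$-formula learner for $\varphi_{k,\ell}$ with total time $O((n+1/\varepsilon)^c)$, where $c\ge1$, has $c\ge\beta\xi/k$.*

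*Proof.* Hypotheses of rank $q$ with $\ell'$ parameters have bounded VC-dimension on strings (Grohe and Turán, 2004). So with probability at least $2/3$, a sample of size $O(1/\varepsilon^2)$ estimates all their expected errors to within $\varepsilon/2$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Apply Theorem 4.1 to this sample.

Conversely, run a PAC learner on the uniform distribution on a training set $T$ with $\varepsilon=1/(2t)$. Numbers of errors are integers, so this is a randomized minimum-error learner. Theorem 3.1 applies. ∎

## 5 Conclusions

Under SPCH, and for each fixed arity $k\ge2$, we have determined up to a constant factor the exponent of minimum-error learning on indexed strings for every parameter budget. A constant-factor increase in the budget leaves the exponent linear in $\ell$. It becomes bounded only at $\Theta(\ell^k)$ parameters and tends to $1$ beyond that.

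Our upper and lower bounds differ by a factor of order $k^2$ when the arity grows. They also leave open whether some constant number of parameters permits exact minimization in time $O(t\log t)$. Finally, it would be interesting to know whether the need for $\ell^k$ parameters already follows from $\mathrm{FPT}\neq\mathrm W[1]$.
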